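\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[sort,compress]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\del}{\mathsf{del}}
\newcommand{\match}{\mathsf{match}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}

\title{Shrinking Ambient Languages in Supervisory Control of Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the iteration by which Cai, Zhang and Wonham combine relative (co)observability with controllability, shrinking the ambient language in every round. This iteration has been stated to terminate. We prove that its termination is undecidable, already for one supervisor and four events, whether relative observability is tested on all events or only on controllable ones. Moreover, no terminating method can replace it without loss: no algorithm halts on all inputs and returns a nonblocking supervisor that meets the specification and is at least as permissive as the output of the iteration, whenever that output exists. For one supervisor and the original (all-events) definition we locate the boundary exactly. Let the observations after which an unobservable controllable event can occur be confined to a regular prefix-closed language $T$. If $T$ has polynomial growth, the iteration always terminates; for every other $T$, termination is undecidable.
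\end{abstract}

\section{Introduction}

\emph{Relative observability} was proposed by Cai, Zhang and Wonham \cite{CZW15} as a substitute for observability \cite{LW88} that is preserved under union. They extended it to decentralized control of discrete-event systems under the name \emph{relative coobservability} \cite{CZW16}. In both concepts lookalike strings are compared within an \emph{ambient language}, and closure under union depends on keeping that language fixed. For synthesis, however, it is not kept fixed. Algorithm~2 of \cite{CZW16}, like its centralized precursor in \cite[Section~IV]{CZW15}, alternates a controllability step with an observability step, and each time takes the latest controllable language as the new ambient. The aim is permissiveness, since a smaller ambient imposes fewer tests.

In this paper we ask what the shrinking costs, and whether the behavior it gains can be had by other means. It is stated in \cite{CZW16} that the algorithm terminates, with exponential complexity, because each step deletes states or transitions of a finite generator. But the observability step first refines the generator by its observer \cite[Assumption~2]{CZW15}, and a new ambient may have a new observer. We show that this gap cannot be closed. The following hold for a single supervisor.
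\begin{enumerate}
\item On a fixed alphabet of four events the iteration simulates any two-counter machine. Its termination is undecidable, the size of its output has no computable bound, and its limit need not be regular (Theorem~\ref{thm:machine}).
\item No always-terminating synthesis method is at least as permissive as the iteration on all inputs where the latter halts. Even the first control decision of such a supervisor cannot be computed (Corollary~\ref{cor:norepair}).
\item Suppose unobservable controllable events can occur only after observations in a regular prefix-closed language $T$. Then termination is guaranteed if and only if $T$ has polynomial growth (Theorem~\ref{thm:thin}).
\end{enumerate}
The first two results hold both for the definition in \cite{CZW15}, which tests all events, and for that in \cite{CZW16}, which tests controllable events. The third concerns the former definition, which is the one implemented by the subroutine called in \cite{CZW16}. An example shows that it fails for the latter.

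We note that the known results on centralized synthesis point the other way. With the ambient fixed at the specification, the supremal controllable and relatively observable sublanguage is regular and is reached in finitely many steps \cite[Theorem~3]{CZW18}; see \cite{Moor12} for iterations combining controllability with normality and other properties. Locally maximal nonblocking supervisors can also be computed \cite{YL16}. A procedure that obtains a maximal closed behavior as the limit of a decreasing sequence appears in \cite{CM89}. The undecidability theorems of \cite{Tri04,Thi05} concern the existence of a solution, and need two supervisors with different observations.

Note also that two ingredients of our simulation have precedents. Storing counters as delays, in an array whose entries change boundedly often, is the technique used for freezing cellular automata in \cite{GOT15,OT19}; see also \cite{CGR18}. That a nonmonotone iteration can define nonregular languages, by comparing the stages at which things happen, is known from modal logic \cite{DGK04}. The obstacle particular to our setting is that a disablement causes further disablements only at \emph{earlier} observations, whereas a computation must keep moving to later ones. We overcome it by placing a copy of the whole computation after every node of an observation tree, and using the copies as a clock.

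The paper proceeds as follows. Section~\ref{sec:def} defines the iteration. Section~\ref{sec:undec} proves the undecidability results, and Section~\ref{sec:term} the termination theorem. Two explicit divergent instances are given in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\section{Shrinking Ambient Languages}\label{sec:def}

Let the plant be a finite deterministic generator ${\bf G}=(Q,\Sigma,\delta,q_0,Q_m)$ with closed behavior $L$ and marked behavior $M$. A bar denotes prefix closure, and we assume $\overline M=L$. The events are divided into controllable and uncontrollable ones, $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_u$, and into observable and unobservable ones, $\Sigma=\Sigma_o\,\dot\cup\,\Sigma_{uo}$. Let $P:\Sigma^*\to\Sigma_o^*$ be the natural projection. A language $K\subseteq M$ is \emph{controllable} if $\overline K\Sigma_u\cap L\subseteq\overline K$, and \emph{$M$-closed} if $\overline K\cap M=K$. We write $K/s:=\{t\mid st\in K\}$ for the quotient of $K$ by $s$.

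\begin{defn}
Let $K\subseteq C\subseteq M$. Then $K$ is \emph{$\overline C$-observable} \cite{CZW15} if, whenever $Ps=Ps'$,
\begin{align}
&(\forall\sigma\in\Sigma)\ \ s'\sigma\in\overline K\wedge s\in\overline C\wedge s\sigma\in L\ \Rightarrow\ s\sigma\in\overline K,\label{eq:ro1}\\
&s'\in K\wedge s\in\overline C\cap M\ \Rightarrow\ s\in K.\label{eq:ro2}
\end{align}
It is \emph{weakly $\overline C$-observable} if \eqref{eq:ro1} holds for all $\sigma\in\Sigma_c$.
\end{defn}

The weak property is relative coobservability \cite{CZW16} for one supervisor. Both properties are preserved under union when $C$ is fixed.

Let $\Gamma(K)$ be the supremal controllable and $M$-closed sublanguage of $K$ \cite{WR87}. Let $\Omega(H)$ be the supremal $\overline H$-observable sublanguage of $H$. For one supervisor, Algorithm~2 of \cite{CZW16} reads as follows.

\medskip
\emph{Shrinking iteration:} Given ${\bf G}$ and a regular specification $K\subseteq M$, put
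\begin{equation}
K_0:=K,\qquad H_j:=\Gamma(K_j),\qquad K_{j+1}:=\Omega(H_j),
\end{equation}
and halt when $K_{j+1}=K_j$.
\medskip

In the \emph{weak version}, $\Omega$ is defined with weak $\overline H$-observability. In either version let $K_\infty:=\bigcap_jK_j$; this is the output if the iteration halts. The stopping test in \cite{CZW16} is isomorphism of generators, which implies ours and agrees with it for minimal generators. All proofs below remain valid if $M$-closedness is omitted from $\Gamma$.

By a \emph{solution} we mean a controllable language $S\subseteq K$ that is weakly $\overline S$-observable. The marked behavior of any nonblocking supervisor that observes through $P$ and meets $K$ is a solution \cite{LW88}.

\begin{defn}
Let $T\subseteq\Sigma_o^*$ be regular and prefix-closed. The plant has \emph{type $T$} if $Ps\in T$ whenever $s\sigma\in L$ with $\sigma\in\Sigma_c\cap\Sigma_{uo}$. The language $T$ is \emph{thick} if
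\begin{equation}\label{eq:thick}
x\{y_0,y_1\}^*\subseteq T
\end{equation}
for some word $x$ and distinct words $y_0,y_1$ of equal length. Otherwise $T$ is \emph{thin}.
\end{defn}

Thin languages are exactly those whose number of words of length $n$ is bounded by a polynomial in $n$ \cite{SYZS92}. Every plant has type $\Sigma_o^*$, which is thick when $|\Sigma_o|\ge2$. Plants with $\Sigma_c\subseteq\Sigma_o$ have the thin type $\emptyset$.

\section{Undecidability}\label{sec:undec}

Fix a thick $T$ and words as in \eqref{eq:thick}, and let $D:=\overline{x\{y_0,y_1\}^*}\subseteq T$. Throughout this section
\begin{equation}\label{eq:alph}
\Sigma_{uo}=\{c,e\},\qquad \Sigma_c=\{c\}.
\end{equation}
The basic case is $\Sigma_o=\{a,b\}$, $x=\epsilon$, $y_0=a$, $y_1=b$. We first show that the iteration executes certain networks of cells, and then program such a network.

\subsection{Networks}

\begin{defn}
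A \emph{network} consists of disjoint sets $U,V\subseteq D$ of \emph{guards} and \emph{cells}, a set $X_0\subseteq V$ of \emph{sources}, and
\begin{itemize}
\item for each $g\in U$, a set $I(g)\subseteq V\cap g\Sigma_o^+$ of \emph{inhibitors};
\item for each $w\in V\setminus X_0$, a guard $g(w)$ that is a prefix of $w$, and a set $E(w)\subseteq V\cap w\Sigma_o^+$ of \emph{exciters}.
\end{itemize}
Every word of $D$ is required to have an extension in $D\setminus V$. The network evolves by
\begin{equation}\label{eq:net}
X_{j+1}:=X_j\cup\{w\in V\setminus X_0\mid E(w)\cap X_j\ne\emptyset,\ I(g(w))\cap X_j=\emptyset\}.
\end{equation}
A cell \emph{fires} at the first time $j$ at which it belongs to $X_j$. Put $X_\infty:=\bigcup_jX_j$.
\end{defn}

The \emph{gate} of a guard $g$ is the string $\hat g:=gc$. The gate of a nonsource cell $w=g(w)z$ is $\hat w:=g(w)\,c\,z\,c$. Let $Z$ be the set of all gates, and let
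\[
R:=\{\hat gy\mid gy\in I(g)\}\cup\{\hat wy\mid wy\in E(w)\}
\]
be the set of \emph{probes}. The network is \emph{regular} if $V$, $X_0$, $Z$ and $R$ are regular. For a regular network define the \emph{base strings}, plant and specification by
\begin{equation}\label{eq:plant}
\begin{split}
B&:=(\{\epsilon\}\cup Z)\Sigma_o^*\cap P^{-1}D,\\
M&:=(B\setminus P^{-1}V)\cup R\cdot ec,\qquad K:=M\setminus P^{-1}X_0.
\end{split}
\end{equation}
The set $B$ is prefix-closed and contains $R$, and $L=B\cup R\cdot\{e,ec\}$. The plant has type $T$. The strings of $L$ that end in $c$ are the gates and the members of $R\cdot ec$.

The mechanism is this. After passing a gate, the plant may move uncontrollably along a probe $r$ and then execute $e$. It then blocks unless $c$ is enabled at the observation $Pr$. Firing a cell will correspond to disabling $c$ there.

For $Y\subseteq V$, call $\hat g$ \emph{$Y$-dead} if $I(g)\cap Y\neq\emptyset$, and $\hat w$ \emph{$Y$-dead} if $E(w)\cap Y\neq\emptyset$. A string is \emph{$Y$-live} if none of its prefixes is a $Y$-dead gate. For $X,Y\subseteq V$ let
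\[
M[X,Y]:=\{s\in M\mid s\text{ is $Y$-live},\ Ps\notin X\}.
\]
Every base string extends by observable events to a marked base string, so
\begin{equation}\label{eq:clos}
\overline{M[X,Y]}=\{s\in B\mid s\text{ is $Y$-live}\}\ \cup\ \{r\in R\mid r\text{ is $Y$-live},\ Pr\notin X\}\cdot\{e,ec\}.
\end{equation}
In particular $M[X,Y]$ is $M$-closed. Also $K=M[X_0,\emptyset]$.

\begin{prop}\label{prop:exec}
For the instance \eqref{eq:plant}, both versions of the iteration give
\[
H_j=M[X_j,X_j],\qquad K_{j+1}=M[X_{j+1},X_j],\qquad K_\infty=M[X_\infty,X_\infty].
\]
\end{prop}

\emph{Proof.} First we show $\Gamma(M[X,Y])=M[X,X]$ for $Y\subseteq X$. An $X$-dead gate has an uncontrollable continuation to a string $re$ with $r\in R$ and $Pr\in X$. This string lies outside $\overline{M[X,Y]}$. Hence every controllable sublanguage of $M[X,Y]$ is contained in $M[X,X]$. Conversely, an $X$-live probe $r$ has $Pr\notin X$, so $M[X,X]$ is controllable by \eqref{eq:clos}.

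Now put $X=X_j$, $X'=X_{j+1}$, $H=M[X,X]$ and $J=M[X',X]$, and write ``live'' for ``$X$-live''. It remains to show that $\Omega(H)=J$ in both versions.

Let $K'\subseteq H$ be weakly $\overline H$-observable, and let $w\in X'\setminus X$. Write $\hat w=sc$. By \eqref{eq:net}, $s\in\overline H$ and $sc\in L\setminus\overline H$. By \eqref{eq:ro1}, no string of $\overline{K'}$ with projection $w$ ends in $c$. Every string of $M$ with projection $w$ does end in $c$. Therefore $K'\subseteq J$.

Finally we check that $J$ is $\overline H$-observable. Let $Ps=Ps'=w$, $s'\sigma\in\overline J$, $s\in\overline H$ and $s\sigma\in L$.
\begin{itemize}
\item If $\sigma\in\Sigma_o$, then $s\sigma$ is a live base string, hence in $\overline J$.
\item If $\sigma=e$, then $s$ is a live probe, and $s'e\in\overline J$ gives $w\notin X'$. So $se\in\overline J$.
\item If $\sigma=c$ and $w\in U$, then $sc=s'c$.
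\item Let $\sigma=c$ and $w\in V$. We have $w\notin X'$. For $s'c\in R\cdot ec$ this is \eqref{eq:clos}; for $s'c=\hat w$ it holds because $w$ is not a source and $E(w)\cap X=\emptyset$. If $sc\in R\cdot ec$, it follows that $sc\in\overline J$. If $sc=\hat w$, then $I(g(w))\cap X=\emptyset$ because $s$ is live. As $w\notin X'$, \eqref{eq:net} gives $E(w)\cap X=\emptyset$. So $\hat w$ is live and belongs to $\overline J$.
\end{itemize}
For \eqref{eq:ro2}, note that $\overline H\cap M=H$ and that $J=H\setminus P^{-1}X'$. The formula for $K_\infty$ follows by intersection. \hfill$\square$

\medskip
Some of these disablements bind every solution that contains $K_\infty$. Define the \emph{compelled} cells inductively. Sources are compelled. A nonsource cell $w$ is compelled if $I(g(w))\cap X_\infty=\emptyset$ and $E(w)$ contains a compelled cell.

\begin{prop}\label{prop:force}
Let $S\supseteq K_\infty$ be a solution for \eqref{eq:plant}. If $w$ is compelled, no string of $\overline S$ with projection $w$ ends in $c$. If $I(g)$ contains a compelled cell, then $\hat g\notin\overline S$.
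\end{prop}

\emph{Proof.} For sources the first claim follows from $S\subseteq K$. Let $I(g(w))\cap X_\infty=\emptyset$, and suppose the claim holds for $wy\in E(w)$. If $\hat w\in\overline S$, then $\hat wye\in\overline S$ by controllability. The only marked extension of this string is $\hat wyec$, which is excluded by hypothesis. Hence $\hat w\notin\overline S$.

Write $\hat w=sc$. Then $s\in\overline{K_\infty}\subseteq\overline S$ and $sc\in L\setminus\overline S$, so weak $\overline S$-observability gives the claim for $w$. The argument that excluded $\hat w$ also excludes $\hat g$. \hfill$\square$

\subsection{Counter machines as arrays}

Let $\mathcal M$ be a deterministic two-counter machine \cite{Min67} with halting states $\acc$ and $\rej$. It starts in a nonhalting state $\theta_0$ with both counters zero. A \emph{record} is a triple consisting of a nonhalting state and the outcomes of the two zero tests. Each record determines a next state and increments $d_1,d_2\in\{-1,0,1\}$; a zero counter is never decremented.

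Following the idea in \cite{GOT15,OT19}, we run $\mathcal M$ on columns $k=0,1,\dots$ that accumulate flags. The finite set $\Pi$ of flags comprises $\tick$, the states, the records, and $\gamma_{i,d}$ for $i=1,2$ and $d=0,1,2$. For $A',A\subseteq\Pi$, let $\varphi(A',A)$ consist of the following flags:
\begin{itemize}
\item $\tick$, if $\tick\in A'$;
\item $\gamma_{i,d+1}$, if $\gamma_{i,d}\in A$ and $d<2$;
\item if $A$ contains a nonhalting state $\theta$ and no record, the record with state $\theta$ that declares counter $i$ zero exactly when $\gamma_{i,0}\in A$;
\item if $A'$ contains a record with next state $\theta'$ and increments $d_1,d_2$, the flag $\theta'$, and also each $\gamma_{i,0}$ for which $\gamma_{i,1+d_i}\in A'$.
\end{itemize}
Column $k$ holds the set $A_k(n)$ at time $n$. Initially $A_0(0)=\{\tick,\theta_0,\gamma_{1,0},\gamma_{2,0}\}$ and the other columns are empty. Put $A_{-1}(n)=\emptyset$. Let $N\le\infty$ be the first time at which some column holds $\acc$ or $\rej$. For $n<N$ set
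\[
A_k(n+1):=A_k(n)\cup\varphi(A_{k-1}(n),A_k(n)),
\]
and after time $N$ leave the array unchanged. Thus
\begin{equation}\label{eq:tick}
\tick\in A_k(n)\iff k\le\min(n,N).
\end{equation}

Let $(\theta_k,\kappa_1,\kappa_2)$ be the configuration of $\mathcal M$ after $k$ steps. As long as the array runs, column $k$ receives $\theta_k$ at time $2k$, no other state, and $\gamma_{i,0}$ at time $2k+\kappa_i$. Indeed, if this holds for $k$ and $\theta_k$ is nonhalting, column $k$ receives the correct record at time $2k+1$. Column $k+1$ then receives $\theta_{k+1}$ at time $2k+2$, and $\gamma_{i,0}$ at time
\[
1+\max(2k+1,\ 2k+\kappa_i+1+d_i)=2(k+1)+(\kappa_i+d_i).
\]
Hence $N$ is twice the running time of $\mathcal M$.

\subsection{Arrays as networks}

In the array, column $k-1$ excites column $k$. In a network, a cell can be excited only by its own extensions. Information from a shorter word can arrive only as inhibition, and some further signal is needed to read it. We obtain these signals from deeper copies of the same array.

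Call the words $\alpha\in\{0,1\}^*$ \emph{nodes}, and let $\ind\alpha$ be the number of trailing zeros of $\alpha$. Node $\alpha$ represents column $\ind\alpha$ and has a \emph{flag cell} $p(\alpha)$ for each $p\in\Pi$. The sources are the cells $p(\alpha)$ with $\ind\alpha=0$ and $p\in A_0(0)$. The nodes $\alpha10^i$, $i\ge0$, are the \emph{samplers} of $\alpha$. A node is a sampler of at most one node.

Introduce \emph{tests} $\ell$, each of which assigns to $\alpha$ a set $\ell(\alpha)$ of flag cells:
\begin{itemize}
\item $\mathsf{own}_p(\alpha):=\{p(\alpha)\}$, for $p\in\Pi$;
\item $\mathsf{left}_p(\alpha):=\{p(\alpha')\}$ if $\alpha=\alpha'0$, and $\emptyset$ if $\ind\alpha=0$, for $p\in\Pi$;
\item $\mathsf{stop}(\alpha):=$ the set of $\acc$ and $\rej$ cells at all nodes.
\end{itemize}
Let $\Phi_p$ consist of the sets $\pi$ of tests such that $\mathsf{stop}\notin\pi$ and
\[
p\in\varphi\big(\{p'\mid\mathsf{left}_{p'}\in\pi\},\{p'\mid\mathsf{own}_{p'}\in\pi\}\big).
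\]
Each sampler $\beta$ of $\alpha$ has the \emph{auxiliary cells} in the first five rows of the following table, where $\ell$ ranges over tests and $\pi$ over sets of tests. The last row wires the nonsource flag cells.
\[
\begin{array}{l|l|l}
\text{cell}&\text{exciters}&\text{inhibitors of its guard}\\ \hline
\no_\ell(\beta)&\tick(\beta)&\ell(\alpha)\\
\del_1(\beta)&\tick(\beta)&\text{none}\\
\yes_\ell(\beta)&\del_1(\beta)&\no_\ell(\beta)\\
\del_2(\beta)&\del_1(\beta)&\text{none}\\
\match_\pi(\beta)&\del_2(\beta)&\no_\ell(\beta)\ (\ell\in\pi),\ \ \yes_\ell(\beta)\ (\ell\notin\pi)\\
p(\alpha)&\match_\pi(\alpha10^i)\ (i\ge0,\ \pi\in\Phi_p)&\text{none}
\end{array}
\]
We use one guard for each inhibitor set in the table. The guards for the empty set and for $\mathsf{stop}$ are placed at the root node $\epsilon$. Each remaining inhibitor set lies within one node, and its guard is placed at that node. The root has one more guard $g_*$, which guards no cell and whose inhibitors are all the $\acc$ cells.

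It remains to assign words of $D$ to these objects. Each node has boundedly many of them. Give them slots $0,\dots,m-1$ by a scheme common to all nodes, leaving a slot vacant where its object is absent. The order is: $g_*$, the other guards, $\match$, $\del_2$, $\yes$, $\del_1$, $\no$, flags. Let $h$ be the morphism with $h(0)=y_0^{m+1}$ and $h(1)=y_0^my_1$. Slot $i$ of node $\alpha$ is the word
\[
x\,h(\alpha)\,y_0^i.
\]
These words are distinct. Each guard is a proper prefix of its cells and inhibitors, and each cell is a proper prefix of its exciters. No word of $x\{y_0,y_1\}^n$ with $n\equiv m\pmod{m+1}$ is a cell. So we have a network.

The network is regular, effectively in $\mathcal M$. Indeed $V$, $X_0$, $Z$ and $R$ are finite unions, over choices of slots, of concatenations of fixed strings and the languages $h(\{0,1\}^*)$ and $h(0^*)$.

\begin{prop}\label{prop:sim}
In this network:
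\begin{enumerate}
\item[(i)] $p(\alpha)\in X_j$ if and only if $p\in A_{\ind\alpha}(\lfloor j/4\rfloor)$;
\item[(ii)] if $N<\infty$, then $X_{4N+3}=X_\infty$;
\item[(iii)] every flag cell in $X_\infty$ is compelled.
\end{enumerate}
\end{prop}

\emph{Proof.} Inhibition is permanent, so a cell with a single exciter fires one step after that exciter or never. Let $\beta$ be a sampler of $\alpha$. If $\tick(\beta)$ never fires, no auxiliary cell of $\beta$ fires. Suppose it fires at time $\tau$, and call
\[
\pi:=\{\ell\mid\ell(\alpha)\cap X_\tau\ne\emptyset\}
\]
the \emph{sample} of $\beta$. By the table, exactly the following auxiliary cells of $\beta$ fire:
\begin{itemize}
\item at time $\tau+1$, $\del_1$ and the $\no_\ell$ with $\ell\notin\pi$;
\item at time $\tau+2$, $\del_2$ and the $\yes_\ell$ with $\ell\in\pi$;
\item at time $\tau+3$, $\match_\pi$.
\end{itemize}
Consequently a nonsource cell $p(\alpha)$ lies in $X_j$ exactly when some sampler of $\alpha$ ticks by time $j-4$ and has its sample in $\Phi_p$.

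We prove (i) by induction on $j$. It is clear for sources and for $j<4$. Let $j\ge4$, $n=\lfloor j/4\rfloor$ and $k=\ind\alpha$. By the hypothesis and \eqref{eq:tick}, $\tick(\alpha10^i)$ fires by time $j-4$ exactly when $i\le\min(n-1,N)$, and it then fires at time $4i$. Again by the hypothesis, its sample describes $A_{k-1}(i)$ and $A_k(i)$, and contains $\mathsf{stop}$ exactly when $i=N$. So a nonsource cell $p(\alpha)$ lies in $X_j$ exactly when $p\in\varphi(A_{k-1}(i),A_k(i))$ for some $i<\min(n,N)$. This says that $p\in A_k(n)$.

By (i), no flag cell fires after time $4N$, and (ii) follows.

For (iii), use induction on the firing time. A nonsource flag cell that fires is the end of an excitation chain
\[
\tick(\beta),\ \del_1(\beta),\ \del_2(\beta),\ \match_\pi(\beta),\ p(\alpha),
\]
where $\tick(\beta)$ fires earlier and $\pi$ is the sample of $\beta$. Among the last four cells only $\match_\pi(\beta)$ has inhibitors, and by the list above these never fire. So all four are compelled. \hfill$\square$

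\begin{thm}\label{thm:machine}
Let $T$ be thick, with $x$ as in \eqref{eq:thick} and events as in \eqref{eq:alph}. From a two-counter machine $\mathcal M$ one can compute a plant of type $T$ and a regular specification such that the following hold for both versions of the iteration.
\begin{enumerate}
\item[(i)] The iteration halts if and only if $\mathcal M$ halts.
\item[(ii)] If $\mathcal M$ rejects, then $xc\in\overline{K_\infty}$. If $\mathcal M$ accepts, then $xc\notin\overline S$ for every solution $S\supseteq K_\infty$.
\item[(iii)] If $\mathcal M$ halts after $n$ steps, every deterministic generator of a solution $S\supseteq K_\infty$ has more than $2n$ states.
\item[(iv)] For a suitable $\mathcal M$, the language $K_\infty$ is not regular and is contained in no regular solution.
\end{enumerate}
\end{thm}

\emph{Proof.} Apply \eqref{eq:plant} to the network above. Let $w$ be a nonsource flag cell, and let $S$ be $K_\infty$ or any solution containing it. The guard of $w$ has no inhibitors, so Propositions~\ref{prop:exec}, \ref{prop:force} and \ref{prop:sim}(iii) give
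\begin{equation}\label{eq:read}
\hat w\in\overline{H_j}\iff w\notin X_{j+1},\qquad\qquad \hat w\in\overline S\iff w\notin X_\infty.
\end{equation}

(i) If $\mathcal M$ halts, then $X_j$ is eventually constant, and so is $K_j$. Otherwise $\tick(0^k)$ fires at time $4k$ for every $k$. By \eqref{eq:read} the sequence $H_j$ is then not eventually constant, so $K_{j+1}\ne K_j$ for all $j$.

(ii) We have $xc=\hat g_*$. If $\mathcal M$ rejects, no $\acc$ cell fires and $\hat g_*$ is $X_\infty$-live. If $\mathcal M$ accepts, some $\acc$ cell is compelled and Proposition~\ref{prop:force} applies.

(iii) Let $z=h(0)$. For $k\ge1$ the gate of $p(0^k)$ has the form $sz^{k-1}t_p$, with $s$ and $t_p$ independent of $k$. By \eqref{eq:read}, $sz^{k-1}t_{\tick}\in\overline S$ exactly when $k>N=2n$. So the strings $s,sz,\dots,sz^{N}$ lie in $\overline S$ and give distinct quotients of $\overline S$. They therefore lead to distinct states.

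(iv) Let $\mathcal M$ forever move the contents of one counter to the other and back, adding one in each cycle. Let $\theta$ be a state visited once per cycle. By \eqref{eq:read}, $sz^{k-1}t_\theta\in\overline S$ exactly when $\theta_k\neq\theta$. This set of $k$ is not ultimately periodic, so $S$ is not regular. \hfill$\square$

\begin{cor}\label{cor:norepair}
Consider instances of a fixed thick type $T$ with events as in \eqref{eq:alph}, and either version of the iteration.
\begin{enumerate}
\item[(i)] Termination is undecidable. On halting instances, the state size of the output has no computable bound in terms of the input size.
\item[(ii)] No algorithm returns, on every instance, a solution $S$ such that $S\supseteq K_\infty$ whenever the iteration halts. This holds whether $S$ is presented by a finite generator or by any decision procedure for $\overline S$.
\end{enumerate}
\end{cor}

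\emph{Proof.} Part (i) follows from Theorem~\ref{thm:machine}(i), (iii) and the undecidability of halting. Given an algorithm as in (ii), apply it to the instance of $\mathcal M$ and test whether $xc\in\overline S$. This always terminates. By Theorem~\ref{thm:machine}(ii) it answers yes for rejecting machines and no for accepting ones. But these two sets of machines are recursively inseparable \cite{Min67,Rog67}. \hfill$\square$

\medskip
In the basic case $x=\epsilon$, the test in this proof asks only whether the supervisor enables $c$ before it has observed anything. So on-line synthesis does not escape part (ii). The results also hold for any number of supervisors, by giving all of them the same observable and controllable events.

\begin{rem}
One might stop shrinking at round $j$ and compute the supremal controllable, $\overline{H_j}$-observable sublanguage of $H_j$, as in \cite{CZW18}. On the instances \eqref{eq:plant} this returns $\emptyset$ unless $H_j=K_\infty$. To see this, let $K'\subseteq H_j$ be nonempty with both properties. Controllability gives $D\subseteq\overline{K'}$. Condition \eqref{eq:ro1} for observable events then puts every $X_j$-live base string in $\overline{K'}$, and controllability gives $\overline{K'}=\overline{H_j}$. Since $K'\subseteq K_{j+1}\subseteq H_j$ and $K_{j+1}$ is $M$-closed, we get $K_{j+1}=H_j=K_\infty$.
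\end{rem}

\section{Termination for Thin Types}\label{sec:term}

In this section the alphabets are arbitrary, and $\Omega$ is defined by \eqref{eq:ro1} and \eqref{eq:ro2} in full. We describe the iteration as seen after a given observation, and then use compactness.

Replacing ${\bf G}$ by its reachable product with a complete automaton for $K$, we may assume that $K/s$ depends only on $q=\delta(q_0,s)$. Write $K^q,M^q,L^q$ for the quotients of $K,M,L$ at $q$. A \emph{family} is a tuple $F=(F^q)_{q\in Q}$ with $F^q\subseteq K^q$. Its \emph{support} is $\{q\mid F^q\ne\emptyset\}$, and $F$ is \emph{empty} if its support is. A \emph{restriction} of $F$ is obtained by replacing some components, possibly none, by $\emptyset$.

Let $\Gamma$ act on families componentwise, with plant languages $M^q,L^q$ in component $q$. Let $\Omega(H)$ be the largest family $F\subseteq H$ satisfying \eqref{eq:ro1} and \eqref{eq:ro2} across components. That is, for all $q,q'$ and $Ps=Ps'$,
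\begin{align}
&(\forall\sigma\in\Sigma)\ \ s'\sigma\in\overline{F^{q'}}\wedge s\in\overline{H^q}\wedge s\sigma\in L^q\ \Rightarrow\ s\sigma\in\overline{F^q},\label{eq:f1}\\
&s'\in F^{q'}\wedge s\in\overline{H^q}\cap M^q\ \Rightarrow\ s\in F^q.\label{eq:f2}
\end{align}
It exists because these conditions are preserved under union.

A \emph{run} is a sequence $\rho=(F_0,F_1,\dots)$ in which $F_0$ is a restriction of $(K^q)_q$, and $F_{i+1}$ is a restriction of $\Gamma(F_i)$ for even $i$ and of $\Omega(F_i)$ for odd $i$. It \emph{settles} if it is eventually constant. The sequence $K_0,H_0,K_1,\dots$, placed in component $q_0$, is a run.

A family is \emph{uniform} if $F^q/s=F^{q'}/s'$ whenever $s\in\overline{F^q}$, $s'\in\overline{F^{q'}}$, $Ps=Ps'$ and $\delta(q,s)=\delta(q',s')$. For uniform $F$ and $a\in\Sigma_o$, define the family $\partial_aF$ by
\[
(\partial_aF)^{\delta(q,s)}:=F^q/s\qquad(q\in Q,\ s\in\overline{F^q}\cap\Sigma_{uo}^*a),
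\]
all other components being empty.

\begin{prop}\label{prop:local}
Every family in a run $\rho=(F_i)$ is uniform, and $\partial_a\rho:=(\partial_aF_i)$ is again a run.
\end{prop}

\emph{Proof.} Restrictions of $(K^q)_q$ are uniform, and $\partial_a$ takes them to restrictions of $(K^q)_q$. A restriction of a uniform family $F$ is uniform, and $\partial_a$ takes it to a restriction of $\partial_aF$. So it suffices to treat the two operators.

For $s\in\overline{\Gamma(F^q)}$ we have $\Gamma(F^q)/s=\Gamma(F^q/s)$, the right side being computed at state $\delta(q,s)$. Indeed, the left side is controllable and $(M^q/s)$-closed, and $\Gamma(F^q)\cup s\,\Gamma(F^q/s)$ is controllable and $M^q$-closed. Hence if $F$ is uniform, then so is $\Gamma(F)$, and $\partial_a\Gamma(F)$ is a restriction of $\Gamma(\partial_aF)$.

Let $H$ be uniform and $F=\Omega(H)$. Take $s,s'$ as in the definition of uniformity for $F$, and let $s't\in F^{q'}$. Then $st\in M^q$. Applying \eqref{eq:f1} along $t$ and then \eqref{eq:f2} gives $st\in F^q$. So $F$ is uniform.

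We finish by showing that $\partial_aF$, if nonempty, equals $J:=\Omega(\partial_aH)$. Call $(q,s)$ an \emph{entry} if $s\in\overline{H^q}\cap\Sigma_{uo}^*a$. Some entry has $s\in\overline{F^q}$, so by \eqref{eq:f1} with $\sigma=a$ every entry does. Prefixing by entries therefore turns each instance of \eqref{eq:f1}, \eqref{eq:f2} for the pair $\partial_aF,\partial_aH$ into an instance for $F,H$. Thus $\partial_aF\subseteq J$.

Conversely, form $F'\subseteq H$ by adding $sJ^{\delta(q,s)}$ to $F^q$ for every entry $(q,s)$. Consider an instance of \eqref{eq:f1} or \eqref{eq:f2} for $F',H$. If the common projection begins with $a$, the instance follows from one for $J,\partial_aH$. Otherwise it is the same as the instance for $F,H$, because all entries were already in the closures. So $F'=F$, and $J\subseteq\partial_aF$. \hfill$\square$

\medskip
Put $\partial_\epsilon\rho:=\rho$ and $\partial_{wa}\rho:=\partial_a(\partial_w\rho)$. We need three facts about runs.

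First, define the \emph{head} of $F$ as the tuple of languages $F^q\cap\Sigma_{uo}^*$ and $\overline{F^q}\cap\Sigma_{uo}^*\Sigma_o$, $q\in Q$. For uniform $F$ each of them is accepted by an automaton with at most $|Q|+2$ states, so there are finitely many heads. Heads decrease along a run and are therefore eventually constant. A family $F$ in a run is determined by the heads of all the $\partial_wF$, as one sees by cutting a string after each observable event.

Second, a run is determined by its supports, which form a decreasing sequence of subsets of $Q$. So there are countably many runs, and finitely many initial segments of each length. With the topology of agreement on initial segments, the runs form a countable compact metrizable space. Each $\partial_w$ is continuous on it.

Third, suppose $F_i=F_{i+2}$. Then $F_i$ is fixed by both $\Gamma$ and $\Omega$, and so are its restrictions. Hence every run that begins with $F_0,\dots,F_i$ settles. The settling runs thus form an open set.

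Say that a run has \emph{type $T$} if, for every $q$ in the support of $F_0$, the plant started at $q$ has type $T$. In that case $\partial_w\rho$ has type $T/w$.

\begin{prop}\label{prop:empty}
Every run of type $\emptyset$ settles.
\end{prop}

\emph{Proof.} Let the support of $\rho=(F_i)$ be constant from time $i_0$ on; we may assume it is nonempty. Call a run \emph{intact at $i$} if its support is nonempty and constant on $[i_0,i]$. On that interval such a run is obtained by applying $\Gamma$ and $\Omega$ without restriction.

Let $i>i_0$ be even. Let $\rho'=(F'_n)$ have type $\emptyset$ and be intact at $i$, with $\partial_aF'_i$ nonempty. Take $q$ in the support of $F'_i$ and $sa\in L^q$ with $s\in\Sigma_{uo}^*$. Then $s$ is uncontrollable. The components of $F'_{i-1}$ are controllable, so $s\in\overline{(F'_{i-1})^q}$. Since $F'_i=\Omega(F'_{i-1})$, \eqref{eq:f1} gives $sa\in\overline{(F'_i)^q}$. So the support of $\partial_aF'_i$ contains that of $\partial_aF'_{i_0}$, and $\partial_a\rho'$ is intact at $i$. By induction on $w$, each $\partial_w\rho$ is either intact or empty at every even time $i>i_0$.

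Only finitely many families occur in runs at time $i_0$. Choose an even $i>i_0$ from which the heads of all their unrestricted continuations are constant. If $\partial_wF_{i+2}$ is nonempty, then $\partial_w\rho$ is intact at $i+2$, so $\partial_wF_i$ and $\partial_wF_{i+2}$ have the same head. The head of a family determines for which $a$ its image under $\partial_a$ is nonempty. By induction on $w$, therefore, $\partial_wF_{i+2}$ is nonempty whenever $\partial_wF_i$ is. So all heads agree, and $F_i=F_{i+2}$. \hfill$\square$

\begin{thm}\label{thm:thin}
Let $T\subseteq\Sigma_o^*$ be regular and prefix-closed, and let $\Omega$ be defined by \eqref{eq:ro1} and \eqref{eq:ro2}. If $T$ is thin, the shrinking iteration halts for every plant of type $T$ and every regular specification. If $T$ is thick, its termination on plants of type $T$ is undecidable.
\end{thm}

\emph{Proof.} The second statement is Corollary~\ref{cor:norepair}(i). For the first, we show that every run of thin type $T$ settles, by induction on the number of quotients of $T$. Quotients of $T$ are thin, and by Proposition~\ref{prop:empty} we may assume $\epsilon\in T$. If $T$ is not a quotient of $T/w$, then $T/w$ has fewer quotients, so all runs of type $T/w$ settle.

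Let $\rho$ have type $T$. Suppose first that $T/y\ne T$ for all nonempty $y$. Then every $\partial_a\rho$ settles. Since the head of $\rho$ is eventually constant, $\rho$ settles too.

Otherwise fix a nonempty $y$ with $T/y=T$. Any nonempty $y'$ with $T/y'=T$ satisfies $y'^{\,|y|}=y^{|y'|}$, for otherwise these two words would show $T$ to be thick. Hence $\partial_w\rho$ settles whenever $w$ is not a prefix of a power of $y$.

Let $z=y^n$ with $n\ge1$. A word outside $z\Sigma_o^*$ is either a proper prefix of $z$, or extends one of the finitely many words $z'a$ in which $z'$ is a proper prefix of $z$ and $z'a$ is not a prefix of $z$. It follows that, for each run $\rho$ of type $T$,
\begin{equation}\label{eq:side}
\text{the heads of all $\partial_w\rho$ with $w\notin z\Sigma_o^*$ are constant from one common time on.}
\end{equation}

Let $\mathcal U$ be the set of runs of type $T$ that do not settle, and suppose $\mathcal U\neq\emptyset$. This set is closed. By \eqref{eq:side} with $z=y$, it is mapped into itself by $\partial_y$. By compactness it contains a minimal nonempty closed subset $\mathcal U_0$ that is mapped into itself by $\partial_y$. Being countable and compact, $\mathcal U_0$ has an isolated point $\rho$. By minimality the runs $\partial_{y^n}\rho$, $n\ge1$, are dense in $\mathcal U_0$. Hence $\partial_z\rho=\rho$ for some $z=y^n$.

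Now every $\partial_w\rho$ equals $\partial_{w'}\rho$ for some $w'\notin z\Sigma_o^*$. By \eqref{eq:side}, $\rho$ settles. This is a contradiction. \hfill$\square$

\medskip
In particular the iteration halts if there is at most one observable event, or if every controllable event is observable. So, for this version, the two observable events and the one unobservable controllable event of Section~\ref{sec:undec} are all needed.

\section{Two Divergent Examples}\label{sec:ex}

Our first example isolates the clock of Section~\ref{sec:undec}. Let $D=\{a,b\}^*$. Abbreviate $\mathtt0:=a^7$ and $\mathtt1:=a^6b$, and put $W:=\{\mathtt0,\mathtt1\}^*$ and $Y:=W\mathtt0\mathtt1\mathtt0^*$. Define the instance by \eqref{eq:plant} with
\begin{align*}
V&=Wa^6\cup Y\{a^3,a^4,a^5\},\qquad X_0=(\{\epsilon\}\cup W\mathtt1)\,a^6,\\
Z&=W\{c,ac\}\cup Y\{a^2c,\ a^2cac,\ ca^4c\}\cup Waca^6\mathtt1\mathtt0^*a^5c\cup W\mathtt0ca^6c,\\
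R&=Waca^5\cup Y\{a^2ca^3,\ a^2caca,\ ca^4ca^2\}\cup Waca^6\mathtt1\mathtt0^*a^5ca\cup W\mathtt0ca^6cb\,\mathtt0^*a^3.
\end{align*}
The cells in slots $a^3,a^4,a^5,a^6$ of a node are $\match$, $\del$, $\no$ and $\tick$. At $\beta=\alpha\mathtt0\mathtt1\mathtt0^i$, the cell $\tick(\beta)$ excites $\del(\beta)$ and $\no(\beta)$, and the latter is inhibited by $\tick(\alpha)$. The cell $\match(\beta)$ is excited by $\del(\beta)$ and inhibited by $\no(\beta)$. In turn it excites $\tick(\alpha\mathtt0)$.

Thus $\match(\beta)$ fires, two rounds after $\tick(\beta)$, exactly when $\tick(\alpha)$ fires no later than $\tick(\beta)$. By induction on time, $\tick(\alpha)$ fires at time $3\ind\alpha$. Proposition~\ref{prop:exec} gives, for $k\ge1$,
\[
a^{7k}ca^6c\in\overline{H_j}\iff j<3k-1.
\]
So neither version of the iteration halts.

Our second example shows that the first half of Theorem~\ref{thm:thin} fails for the weak version. Let $\Sigma=\{a,c\}$, $\Sigma_o=\{a\}$, $\Sigma_c=\{c\}$, and
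\[
M=a^*\cup(a^2)^*\{ca^3c,\ cc,\ ccac\},\qquad K=M\setminus\{ccac\}.
\]
The plant has the thin type $a^*$. We claim that the weak version gives $K_j=a^*\cup a^{2j}K$, which is strictly decreasing.

Assume this for $j$. The operator $\Gamma$ removes only $a^{2j}cc$, whose uncontrollable continuation $a$ leaves $\overline{K_j}$. Weak $\overline{H_j}$-observability then forbids $c$ at the observation $a^{2j}$, which removes $a^{2j}ca^3c$. The prefix $a^{2j}ca^3$ is still in the ambient. So $c$ is forbidden at $a^{2j+3}$ as well, which removes $a^{2j+2}ccac$.

What remains is $a^*\cup a^{2j+2}K$. In its closure $c$ occurs only at the observations $a^n$ with $n\ge2j+2$ even or $n\ge2j+5$ odd. At those observations every string of $L$ ending in $c$ is retained. Hence this language is weakly $\overline{H_j}$-observable and equals $K_{j+1}$.

\section{Conclusions}\label{sec:concl}

We have shown that shrinking the ambient language makes relatively observable synthesis able to simulate counter machines, even with one supervisor. Termination is undecidable, and no terminating algorithm matches the resulting permissiveness on all halting instances. For one supervisor and the original definition of relative observability, termination is guaranteed exactly for the types of polynomial growth.

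Two questions remain. The compactness proof gives no explicit bound on the number of rounds for thin types. For the weak version, the second example shows that the boundary lies elsewhere, and we have not determined it.

\end{document}
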